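# A short proof of the phase transition in binary compressed sensing based on $L_1$-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary compressed sensing asks when a vector of zeros and ones can be recovered from fewer linear observations than unknowns. For $L_1$-norm minimization with a Gaussian observation matrix of non-zero mean, Doi and Ohzeki obtained the phase boundary, the zero-temperature free energy and the mean squared error by the replica method. We prove all three by an elementary argument. From the primal and dual solutions of the linear program we form one vector, whose distribution we compute exactly for each fixed basis. Sorting its entries determines the optimal basis up to polynomially many choices, so the vector inherits the Gaussian law of large numbers. The saddle-point equations follow, and a single inequality gives both sides of the transition. No Gaussian comparison theorem, integral geometry or message passing is used.

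## 1. Introduction

In compressed sensing, prior knowledge about a signal compensates for a shortage of observations. For a binary signal $\boldsymbol x^0\in\{0,1\}^N$ and an $M\times N$ matrix $A$ with $M<N$, the usual estimator is

$$
\hat{\boldsymbol x}=\mathop{\rm arg\,min}_{\boldsymbol x\in[0,1]^N}\|\boldsymbol x\|_1\quad\text{subject to}\quad A\boldsymbol x=A\boldsymbol x^0. \tag{1}
$$

For centered Gaussian matrices, the recovery threshold of Eq. (1) is known rigorously. Stojnic [1] derived it using Gordon's comparison inequality [2] and a duality argument, and also by high-dimensional geometry. Keiper et al. [3] obtained the recovery guarantee from the approximate kinematic formula for cones [4]. The benefit of a non-zero mean was studied by Tanaka [5], and by Flinth and Keiper [6], who proved sufficient conditions for binary signals.

Doi and Ohzeki [7] computed the whole phase diagram for entries of mean $\gamma/N$ and variance $1/N$, including the error in the failure phase. Their calculation assumes replica symmetry and analytic continuation in the number of replicas. We know of no earlier proof of their full result. The standard route would be the convex Gaussian min-max theorem [8, 9]. There one applies Gordon's inequality to the problem and its dual, reduces an auxiliary min-max problem to scalars, and proves a stability estimate to pass from optimal values to optimizers. A separate argument upgrades vanishing error to exact recovery.

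This paper replaces those steps by one exact distributional identity and a union bound. The outside tools are the existence of an optimal basis for a linear program, Chernoff's bound and elementary properties of Gaussian vectors.

Several ingredients have precedents. The vector we study is a noiseless analogue of the debiased estimator [10], whose empirical distribution was obtained for the Lasso in [9] through Gordon's inequality. Summing over faces of a polytope is classical [11, 12], and was done for the centered version of Eq. (1) in [13]. Asgari, Montanari and Saeed [14] analyze convex problems by a first-moment method based on the Kac–Rice formula. Splitting a Gaussian vector into orthogonal parts of chi-distributed length is familiar in conic geometry [15]. What we add is the identity in the Appendix and the sorting argument, which together leave no angle, determinant or exponential rate to evaluate.

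Section 2 fixes the model and states the theorem. Section 3 derives the phase boundary and the order parameters. Section 4 checks the boundary against the replica stability condition and determines its dependence on the bias. Section 5 concludes, and the Appendix proves the main probability estimate.

## 2. Problem Settings

The entries $x_i^0\sim{\rm Bernoulli}(\rho)$ and $A_{ij}\sim\mathcal N(\gamma/N,1/N)$ are all independent. We fix $\gamma\in\mathbb R$ and $0<\rho\le1$, since recovery is trivial for $\rho=0$. We let $N\to\infty$ with $M/N\to\alpha\in(0,1)$.

We write $|\cdot|$ for the Euclidean norm and $\Pi_I$ for the nearest-point map onto an interval $I$. The standard Gaussian density is $\varphi$, and $H(\tau)=\int_\tau^\infty\varphi$. In scalar formulas, $x^0\sim{\rm Bernoulli}(\rho)$ and $t\sim\mathcal N(0,1)$ are independent.

With $D=\rho-2m+Q+\gamma^2(\rho-p)^2$, the free energy density of [7] is

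$$
f=\mathop{\rm extr}\Big\{-\frac{Q\tilde Q}{2}+m\tilde m+\frac{\chi\tilde\chi}{2}+p\tilde p+\frac{\alpha D}{2\chi}
+\mathbb E\min_{0\le x\le1}\Big[\frac{\tilde Q}{2}x^2-(\tilde mx^0+\sqrt{\tilde\chi}\,t+\tilde p-1)x\Big]\Big\}. \tag{2}
$$

As usual at zero temperature, we read $f$ as the limiting ground-state energy $\|\hat{\boldsymbol x}\|_1/N$. Let $X$ be the minimizing $x$ in Eq. (2). The saddle-point equations, Eqs. (19)–(26) of [7] with the Gaussian integrals left unevaluated, are

$$
\tilde Q=\tilde m=\frac{\alpha}{\chi},\qquad p=\mathbb EX,\qquad m=\mathbb E[x^0X],\qquad Q=\mathbb EX^2, \tag{3}
$$

$$
\tilde\chi=\frac{\alpha D}{\chi^2},\qquad \tilde p=\frac{\alpha\gamma^2(\rho-p)}{\chi},\qquad \chi=\frac{\mathbb P(0<X<1)}{\tilde Q}. \tag{4}
$$

Recovery is predicted when the successful solution, for which $\chi\to0$, satisfies the stability condition

$$
\alpha>(1-2\rho)H\Big(\frac{1-\tilde p}{\sqrt{\tilde\chi}}\Big)+\rho. \tag{5}
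$$

To describe the boundary explicitly, put

$$
a(\tau)=(1-2\rho)H(\tau)+\rho,\qquad \mu(\tau)=(1-2\rho)\varphi(\tau)-\tau a(\tau), \tag{6}
$$

and define $\tau_c$ and $\alpha_c$ by

$$
\min\{-\mu(\tau_c),\ \tau_c-\gamma^2\mu(\tau_c)\}=0,\qquad \alpha_c=a(\tau_c). \tag{7}
$$

Since $\mu'=-a<0$ and $a(\infty)=\rho>0$, this minimum increases continuously and strictly from $-\infty$ to $\infty$. Thus $\tau_c$ exists and is unique.

**Theorem.** *The minimizer in Eq. (1) is almost surely unique, and the following hold.*

1. *If $\alpha>\alpha_c$, then $\mathbb P(\hat{\boldsymbol x}=\boldsymbol x^0)\to1$. If $\alpha<\alpha_c$, then $\mathbb P(\hat{\boldsymbol x}=\boldsymbol x^0)\to0$. If $\alpha=\alpha_c$, the mean squared error $|\hat{\boldsymbol x}-\boldsymbol x^0|^2/N$ tends to zero in probability.*

2. *If $\alpha<\alpha_c$, Eqs. (3) and (4) have exactly one solution with $\chi,\tilde\chi>0$. At this solution $f=p$, and in probability*
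$$
\frac1N\big(\|\hat{\boldsymbol x}\|_1,\ \boldsymbol x^0\!\cdot\hat{\boldsymbol x},\ |\hat{\boldsymbol x}|^2\big)\to(p,m,Q),\qquad \frac{|\hat{\boldsymbol x}-\boldsymbol x^0|^2}{N}\to\rho-2m+Q>0 .
$$

3. *A successful solution satisfying Eq. (5) exists if and only if $\alpha>\alpha_c$. The threshold $\alpha_c$ is independent of $\gamma$ for $\rho\le1/2$, and strictly decreasing in $|\gamma|$ for $\rho>1/2$.*

The normalized quantities are bounded, so their expectations converge too.

## 3. Optimal-Basis Analysis

**Removing the mean.** Let $G$ be an $M\times N$ standard Gaussian matrix. For $\boldsymbol w\in\mathbb R^M$, let $\mathbb P_{\boldsymbol w}$ be the model with observation matrix $G+\gamma\boldsymbol w\boldsymbol 1^T/\sqrt N$. Up to scaling, our model is $\mathbb P_{\boldsymbol 1}$. Averaging over a standard Gaussian $\boldsymbol w$ gives a centered model $\mathbb P_*$, whose rows are independent $\mathcal N(0,\Sigma)$ vectors with

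$$
\Sigma=I_N+\gamma^2\boldsymbol 1\boldsymbol 1^T/N .
$$

Every event $\mathcal E$ in the theorem depends only on $\boldsymbol x^0$ and $\ker A$. By rotation invariance in $\mathbb R^M$, $\mathbb P_{\boldsymbol w}(\mathcal E)$ therefore depends only on $|\boldsymbol w|$.

Put $\boldsymbol w'=\sqrt M\boldsymbol w/|\boldsymbol w|$. The likelihood ratio $d\mathbb P_{\boldsymbol w'}/d\mathbb P_{\boldsymbol w}$ has second moment $\exp(\gamma^2|\boldsymbol w-\boldsymbol w'|^2)$, so Cauchy–Schwarz gives

$$
\mathbb P_{\boldsymbol w}(\mathcal E)\ge\mathbb P_{\boldsymbol 1}(\mathcal E)^2\exp\big(-\gamma^2(|\boldsymbol w|-\sqrt M)^2\big).
$$

We have $\mathbb E(|\boldsymbol w|-\sqrt M)^2\le\mathbb E(|\boldsymbol w|^2-M)^2/M=2$. Averaging with Jensen's inequality yields

$$
\mathbb P_{\boldsymbol 1}(\mathcal E)^2\le e^{2\gamma^2}\,\mathbb P_*(\mathcal E). \tag{8}
$$

Hence it suffices to prove the theorem for $A=G\Sigma^{1/2}$, which we assume from now on.

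**Optimality conditions.** Put $s_i=1-2x_i^0\in\{\pm1\}$. For an interval $J$, consider the linear program

$$
\text{minimize }\ \boldsymbol 1\cdot\boldsymbol v\quad\text{subject to}\quad A\boldsymbol v=0,\quad s_iv_i\in J\ \text{ for all }i. \tag{9}
$$

For $J=[0,1]$ this is Eq. (1) with $\boldsymbol v=\boldsymbol x-\boldsymbol x^0$. Call an instance a *success* if $\boldsymbol x^0$ is a minimizer in Eq. (1), and a *failure* otherwise. We will use

$$
J=[0,1]\ \text{ for a failure},\qquad J=[-1,\infty)\ \text{ for a success}.
$$

The minimum is finite in the second case too. Otherwise some $\boldsymbol d\in\ker A$ would have all $s_id_i\ge0$ and $\boldsymbol 1\cdot\boldsymbol d<0$, and $\boldsymbol x^0+\varepsilon\boldsymbol d$ would improve on $\boldsymbol x^0$.

We use the following standard fact [16]. For either interval, if $A$ has rank $M$ and the minimum is finite, then Eq. (9) has an *optimal basis*. This consists of a minimizer $\boldsymbol v$, a multiplier $\boldsymbol\lambda\in\mathbb R^M$ and a partition $L,B,T$ of the indices with $|B|=M$, such that $\boldsymbol r=A^T\boldsymbol\lambda-\boldsymbol 1$ satisfies

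$$
\begin{cases}
s_iv_i=\min J,\quad s_ir_i\le0, & i\in L,\\
r_i=0, & i\in B,\\
s_iv_i=\max J,\quad s_ir_i\ge0, & i\in T.
\end{cases} \tag{10}
$$

The set $T$ is empty if $J=[-1,\infty)$. If there are several optimal bases, take the first in a fixed order.

Since $A$ has a density, almost surely any $M$ of its columns are linearly independent, and so are any $M+1$ columns after a row of ones is appended. Thus $r_i\neq0$ outside $B$. Any minimizer $\boldsymbol v'$ satisfies $\sum_i r_i(v_i-v_i')=0$, and every term is nonnegative by Eq. (10). So $\boldsymbol v'=\boldsymbol v$ outside $B$, and hence everywhere. Taking $J=[0,1]$ proves that $\hat{\boldsymbol x}$ is unique.

Now let $J$ be chosen according to success or failure. In both cases $\boldsymbol v\ne0$, so $\boldsymbol v$ has a non-zero entry outside $B$. Also $\boldsymbol 1\cdot\boldsymbol v\le0$, because zero is feasible, and $\boldsymbol\lambda\ne0$, because $\boldsymbol r$ vanishes on $B$.

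Let $R>0$ be an independent random variable with $R^2\sim\chi^2_{M+1}$. We normalize the primal and dual solutions and add them:

$$
b=\frac{R}{|\Sigma^{1/2}\boldsymbol v|},\qquad \boldsymbol h=b\boldsymbol v,\qquad \boldsymbol u=\frac{\boldsymbol\lambda}{|\boldsymbol\lambda|},\qquad \boldsymbol\zeta=\Sigma\boldsymbol h+A^T\boldsymbol u. \tag{11}
$$

Set $\bar h=\boldsymbol 1\cdot\boldsymbol h/N$ and $\tau=1/|\boldsymbol\lambda|+\gamma^2\bar h$. Then $\zeta_i-\tau=h_i+r_i/|\boldsymbol\lambda|$. Equation (10) and $A\boldsymbol h=0$ give

$$
\begin{gathered}
h_i=s_i\,\Pi_{bJ}\big(s_i(\zeta_i-\tau)\big),\\
\frac{\boldsymbol\zeta\cdot\boldsymbol h}{N}=\frac{|\boldsymbol h|^2}{N}+\gamma^2\bar h^2=\frac{R^2}{N},\qquad \bar h\le0,\qquad \tau-\gamma^2\bar h\ge0 .
\end{gathered} \tag{12}
$$

**The large-system limit.** Let $\boldsymbol g$ be standard Gaussian in $\mathbb R^N$. We prove in the Appendix that, for every fixed $\boldsymbol x^0$ and every Borel set $S\subset\mathbb R^N$,

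$$
\mathbb P(\boldsymbol\zeta\in S)\le4N^4\,\mathbb E\big[\,|\boldsymbol g|^2\,;\ \Sigma^{1/2}\boldsymbol g\in S\,\big]. \tag{13}
$$

Average over $\boldsymbol x^0$ and apply Cauchy–Schwarz. An event that is exponentially unlikely for $(\boldsymbol x^0,\Sigma^{1/2}\boldsymbol g)$ is then exponentially unlikely for $(\boldsymbol x^0,\boldsymbol\zeta)$.

The vector $\Sigma^{1/2}\boldsymbol g$ has the law of $\boldsymbol g+\gamma g_0\boldsymbol 1/\sqrt N$, where $g_0$ is an independent standard Gaussian. Put $s=1-2x^0$, and let $\psi(s,t)$ be bounded and Lipschitz, or equal to $t^2$. Chernoff's bound and Eq. (13) show that, for each $\varepsilon>0$,

$$
\mathbb P\Big(\Big|\frac1N\sum_i\psi(s_i,\zeta_i)-\mathbb E\psi(s,t)\Big|>\varepsilon\Big)
$$

is exponentially small in $N$. Place the instances for all $N$ on one probability space, and apply Borel–Cantelli to a countable convergence-determining family of such $\psi$. Almost surely, the empirical law of $(s_i,\zeta_i)$ converges weakly to the law of $(s,t)$, its second moment converges, and $R^2/N\to\alpha$. Fix such an outcome. The rest of the argument is deterministic.

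On $B$ we have $\tau=\zeta_i-h_i$. Hence $\sqrt M|\tau|\le|\boldsymbol\zeta|+R$, and $\tau$ stays bounded. Every subsequence therefore has a further subsequence on which $J$ is constant, $\tau$ converges, and $b$ converges in $[0,\infty]$. We keep the names $\tau$ and $b$ for the limits. The limiting interval is $I=[0,b]$ along failures and $I=[-b,\infty)$ along successes, with infinite endpoints omitted.

The clipping functions in Eq. (12) converge locally uniformly and are bounded by $|t|$ plus a constant. Convergence of the second moment supplies uniform integrability, so Eq. (12) passes to the limit. With the inner product

$$
\langle Y,Z\rangle=\mathbb E[YZ]+\gamma^2\,\mathbb EY\,\mathbb EZ
$$

and its norm $\|\cdot\|$, we obtain

$$
\begin{gathered}
h=s\,\Pi_I\big(s(t-\tau)\big),\\
\mathbb E[th]=\|h\|^2=\alpha,\qquad \mathbb Eh\le0,\qquad \theta:=\tau-\gamma^2\,\mathbb Eh\ge0 .
\end{gathered} \tag{14}
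$$

We call such an $h$ a *solution on $I$ at level $\alpha$*.

**The phase boundary.** Let $n=t-\tau-h$ be the part removed by clipping. The definitions of $n$ and $\theta$ alone give, for every square-integrable $Y$,

$$
\mathbb E[tY]=\langle h,Y\rangle+\theta\,\mathbb EY+\mathbb E[nY]. \tag{15}
$$

Gaussian integration by parts also gives $\mathbb E[th]=\mathbb P\big(s(t-\tau)\in I\big)$.

First take $I=[0,\infty)$ and any $\tau$. Then $\mathbb E[th]=a(\tau)$ and $nh=0$, while

$$
\mathbb Eh=(1-\rho)\,\mathbb E(t-\tau)_+-\rho\,\mathbb E(\tau-t)_+=\mu(\tau).
$$

Equation (15) with $Y=h$ reads

$$
a(\tau)=\|h\|^2+\theta\mu(\tau). \tag{16}
$$

So Eq. (14) requires $\theta\mu=0$, $\mu\le0$ and $\theta\ge0$, which is Eq. (7). There is thus exactly one solution $h_c$ on $[0,\infty)$, and its level is $\alpha_c$.

Next let $h$ be a solution at any level $\alpha$ on an interval unbounded above. Let $h'$ be a solution at any level $\alpha'$ on an interval contained in $[0,\infty)$. Then $sn\le0\le sh'$, so the last two terms of Eq. (15) with $Y=h'$ are nonpositive. Hence $\alpha'\le\langle h,h'\rangle$, that is,

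$$
\|h-h'\|^2\le\alpha-\alpha'. \tag{17}
$$

The solution $h_c$ can play either role in Eq. (17). A limit $h$ along failures therefore satisfies $\|h-h_c\|^2\le\alpha_c-\alpha$. A limit along successes satisfies $\|h-h_c\|^2\le\alpha-\alpha_c$. Thus there are only finitely many failures if $\alpha>\alpha_c$, and only finitely many successes if $\alpha<\alpha_c$.

If $\alpha=\alpha_c$, every limit along failures equals the unbounded variable $h_c$, so $b\to\infty$ along failures. The mean squared error of a failure is at most $R^2/(Nb^2)$, which then tends to zero. This proves part 1.

**The order parameters.** Let $\alpha<\alpha_c$. Every limit is a solution on some $[0,b]$. Here $b>0$ because $\alpha>0$, and $b<\infty$ because $\alpha\ne\alpha_c$. In particular, such a solution exists.

It is also unique. Let $h,h'$ be two solutions at level $\alpha$, with parameters $(b,\tau)$ and $(b',\tau')$. Put $Y=h'/b'-h/b$. After exchanging them if necessary, $\mathbb EY\le0$. We have $sh=b$ where $sn>0$, and $h=0$ where $sn<0$, so $nY\le0$. Equation (15) gives

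$$
\frac{\alpha}{b'}-\frac{\alpha}{b}=\mathbb E[tY]\le\langle h,Y\rangle=\frac{\langle h,h'\rangle}{b'}-\frac{\alpha}{b}.
$$

Thus $\|h-h'\|^2=2\alpha-2\langle h,h'\rangle\le0$, and $h=h'$. The variable $h$ determines its parameters, since $b=\operatorname{ess\,sup}|h|$ and $\tau=t-h$ on $\{0<|h|<b\}$.

Hence the finite-$N$ parameters converge along the whole sequence to a deterministic pair $(b,\tau)$. By Eq. (12) and $\hat{\boldsymbol x}=\boldsymbol x^0+\boldsymbol v$, the empirical law of $(x_i^0,\hat x_i)$ converges to the law of $(x^0,x^0+h/b)$.

It remains to translate into replica variables. Triples $\tilde Q>0$, $\tilde\chi>0$, $\tilde p\in\mathbb R$ correspond one-to-one to triples $b>0$, $\theta>0$, $\tau\in\mathbb R$ through

$$
\tilde Q=\frac b\theta,\qquad \tilde\chi=\frac1{\theta^2},\qquad \tilde p=1-\frac\tau\theta . \tag{18}
$$

Equation (3) then defines the other five variables. The minimizer in Eq. (2) is

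$$
X=\Pi_{[0,1]}\Big(x^0+\frac{t-\tau}{b}\Big)=x^0+\frac hb,\qquad h=s\,\Pi_{[0,b]}\big(s(t-\tau)\big).
$$

Therefore $D=\|h\|^2/b^2$, $\rho-p=-\mathbb Eh/b$ and $\mathbb P(0<X<1)=\mathbb E[th]$. The three equations in Eq. (4) become, in order,

$$
\|h\|^2=\alpha,\qquad \theta=\tau-\gamma^2\,\mathbb Eh,\qquad \mathbb E[th]=\alpha .
$$

Under these equalities, Eq. (15) gives $\theta\,\mathbb Eh=-\mathbb E[nh]<0$. So $\theta>0$ is equivalent to the two inequalities in Eq. (14). The saddle-point equations thus have exactly one solution, the one found above. The limiting moments are $p,m,Q$, and the limiting mean squared error is $\mathbb Eh^2/b^2>0$.

Finally, inserting $X$ into Eq. (2) leaves

$$
f=p+\frac{\chi\tilde\chi}{2}+\frac{\alpha D}{2\chi}-\sqrt{\tilde\chi}\,\mathbb E[tX]=p,
$$

because $\chi\tilde\chi$, $\alpha D/\chi$ and $\sqrt{\tilde\chi}\,\mathbb E[tX]$ all equal $\alpha/(b\theta)$. This proves part 2.

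## 4. Comparison with the Replica Phase Diagram

The successful solution of [7] is the limit $\chi\to0$ with $\tilde\chi$ and $\tilde p$ finite. In Eq. (18) this means $b\to\infty$, so $I=[0,\infty)$, and $\tau=(1-\tilde p)/\sqrt{\tilde\chi}$. The equations for $\tilde\chi$ and $\tilde p$ become

$$
\|h\|^2=\alpha,\qquad \theta=\tau-\gamma^2\mu(\tau)>0 .
$$

The stability condition (5) is $\alpha>a(\tau)$, which by Eq. (16) means $\mu(\tau)<0$. Together, $\theta>0$ and $\mu<0$ say exactly that $\tau>\tau_c$. On this range,

$$
\frac{d}{d\tau}\|h\|^2=-2\mu(\tau)\big(1+\gamma^2a(\tau)\big)>0,
$$

and $\|h\|^2$ increases from $\alpha_c$ to infinity. A stable successful solution therefore exists precisely when $\alpha>\alpha_c$.

The dependence on $\gamma$ follows from the sign of $\mu(0)=(1-2\rho)/\sqrt{2\pi}$. If $\rho\le1/2$, the zero of $\mu$ is nonnegative and solves Eq. (7) for every $\gamma$. The boundary then satisfies $\alpha_c\tau_c=(1-2\rho)\varphi(\tau_c)$, in agreement with Stojnic's curve for centered matrices [1].

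If $\rho>1/2$, then $\mu$ has no nonnegative zero. Equation (7) forces $\mu(\tau_c)<0$ and $\tau_c=\gamma^2\mu(\tau_c)$. For $\gamma=0$ this gives $\alpha_c=1/2$. Increasing $\gamma^2$ makes both entries of the minimum positive at the old root, so $\tau_c$ strictly decreases. Since $a$ is strictly increasing for $\rho>1/2$, so does $\alpha_c$. This proves part 3.

## 5. Conclusion

We have proved the phase boundary, the order parameters, the ground-state energy and the mean squared error predicted by Doi and Ohzeki. Their saddle-point equations are the limit of Eq. (12), which holds exactly at finite $N$. The bias enlarges the success region precisely for signals with more ones than zeros.

Two extensions seem worth studying. The sorting argument should apply to other separable, convex, piecewise linear penalties when the signal takes finitely many values. Non-Gaussian matrices need a further idea, since the identity below rests on rotation invariance.

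## Appendix: Detailed derivation of Eq. (13)

We take $N$ large enough that $2\le M\le N-2$. Subscripts $U,F,V$ denote orthogonal projections.

**Lemma.** *Fix an orthogonal decomposition $\mathbb R^N=U\oplus F\oplus V$ with $\dim U=M-1$ and $\dim F=2$. Let $G$ be an $M\times N$ standard Gaussian matrix, and let $R^2\sim\chi^2_{M+1}$ be independent of it. Almost surely, the conditions*

$$
\boldsymbol k\in U\oplus F,\quad G\boldsymbol k=0,\quad|\boldsymbol k|=R,\qquad\qquad \boldsymbol u\perp GU,\quad|\boldsymbol u|=1 \tag{A-1}
$$

*determine $\boldsymbol k$ and $\boldsymbol u$ up to sign. Choose the signs by independent fair coins. Then $\boldsymbol z=\boldsymbol k+G^T\boldsymbol u$ has density $|\boldsymbol z_F|^2/2$ with respect to the standard Gaussian measure on $\mathbb R^N$.*

*Proof.* The direction of $\boldsymbol k$ is uniform by rotation invariance, and it is independent of the length $R$. So $\boldsymbol k$ is standard Gaussian in $U\oplus F$.

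The vector $\boldsymbol u$ depends only on the restriction $G|_U$ and a coin. Given these, the restriction of $G$ to $F\oplus V$ is still standard Gaussian. It splits into independent parts $\boldsymbol u^TG$ and $G'=(I_M-\boldsymbol u\boldsymbol u^T)G$. Hence $\boldsymbol\eta=G^T\boldsymbol u$ is standard Gaussian in $F\oplus V$ and independent of $(G|_U,\boldsymbol u,G')$.

The vectors $\boldsymbol k$ and $\boldsymbol\eta$ overlap only in the plane $F$, where they are orthogonal:

$$
\boldsymbol k_F\cdot\boldsymbol\eta_F=\boldsymbol k\cdot\boldsymbol\eta=\boldsymbol u\cdot G\boldsymbol k=0 .
$$

Let $\boldsymbol e$ be $\boldsymbol\eta_F/|\boldsymbol\eta_F|$ turned through a right angle in $F$. Then $\boldsymbol k_F$ is a multiple of $\boldsymbol e$, and $G\boldsymbol e=G'\boldsymbol e$. Almost surely $G|_U$ is a bijection from $U$ onto $\boldsymbol u^\perp$, so $G\boldsymbol k=0$ gives $\boldsymbol k_F\ne0$ and

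$$
\frac{|\boldsymbol k_U|}{|\boldsymbol k_F|}=\big|(G|_U)^{-1}G'\boldsymbol e\big| .
$$

Given $(G|_U,\boldsymbol u,\boldsymbol\eta)$, the vector $G'\boldsymbol e$ is standard Gaussian in $\boldsymbol u^\perp$, whatever $\boldsymbol e$ is. So this ratio is independent of $\boldsymbol\eta$. Since $R$ is independent of $G$ and the coins, the pair $(|\boldsymbol k_U|,|\boldsymbol k_F|)$ is independent of $\boldsymbol\eta$.

It follows that

$$
|\boldsymbol z_U|^2=|\boldsymbol k_U|^2,\qquad |\boldsymbol z_F|^2=|\boldsymbol k_F|^2+|\boldsymbol\eta_F|^2,\qquad |\boldsymbol z_V|^2=|\boldsymbol\eta_V|^2
$$

are independent chi-square variables with $M-1$, $4$ and $N-M-1$ degrees of freedom.

The law of $\boldsymbol z$ is also invariant under every orthogonal map $O$ preserving $U$, $F$ and $V$, because replacing $G$ by $GO^T$ replaces $\boldsymbol z$ by $O\boldsymbol z$. This invariance and the joint law of the three lengths determine the law of $\boldsymbol z$. A standard Gaussian vector has the same description with $2$ in place of $4$. The ratio of the $\chi^2_4$ and $\chi^2_2$ densities at $\xi$ is $\xi/2$, which proves the claim. $\square$

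To derive Eq. (13), fix $\boldsymbol x^0$ and call $\pi=(J,L,B,T)$ a *pattern*. By Eq. (10), a pattern prescribes $\boldsymbol v$ outside $B$. Let $\boldsymbol v^\pi$ have these entries outside $B$ and zeros on $B$. As shown in Section 3, only patterns with $\boldsymbol v^\pi\ne0$ occur. Writing $\mathbb R^B$ for the vectors supported on $B$, define

$$
U=\Sigma^{1/2}\{\boldsymbol d\in\mathbb R^B:\boldsymbol 1\cdot\boldsymbol d=0\},\qquad U\oplus F=\Sigma^{1/2}\big(\mathbb R^B+\mathbb R\boldsymbol v^\pi\big).
$$

These spaces have dimensions $M-1$ and $M+1$. They depend on $\pi$ but not on $G$. Let $\boldsymbol z^\pi$ be the corresponding vector of the Lemma, which is defined whether or not $\pi$ is optimal.

Suppose that $\pi$ is the pattern that actually occurs. Then $\boldsymbol k=\Sigma^{1/2}\boldsymbol h$ and the vector $\boldsymbol u$ of Eq. (11) satisfy Eq. (A-1). Indeed, $G\boldsymbol k=A\boldsymbol h=0$, and $\boldsymbol u\perp GU$ because $A^T\boldsymbol u$ is constant on $B$. Moreover,

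$$
\boldsymbol\zeta=\Sigma^{1/2}(\boldsymbol k+G^T\boldsymbol u).
$$

So $\boldsymbol\zeta=\Sigma^{1/2}\boldsymbol z^\pi$ for one of the four outcomes of the coins.

The pattern also orders the entries of $\boldsymbol\zeta$. By Eq. (10) and $\zeta_i-\tau=h_i+r_i/|\boldsymbol\lambda|$, within each of the classes $\{i:s_i=1\}$ and $\{i:s_i=-1\}$, the indices in $L$ carry the smallest values of $s_i\zeta_i$ and those in $T$ carry the largest. Let $C_\pi$ be the set of vectors ordered in this way, with ties allowed. The Lemma gives

$$
\begin{aligned}
\mathbb P(\pi\text{ occurs},\ \boldsymbol\zeta\in S)
&\le4\,\mathbb P\big(\Sigma^{1/2}\boldsymbol z^\pi\in S\cap C_\pi\big)\\
&\le2\,\mathbb E\big[\,|\boldsymbol g|^2\,;\ \Sigma^{1/2}\boldsymbol g\in S\cap C_\pi\big].
\end{aligned} \tag{A-2}
$$

Group the patterns by $J$ and by the sizes of $L$ and $T$ within the two classes. Each of these four sizes lies in $\{0,\dots,N-1\}$, so there are at most $2N^4$ groups. Within a group, a vector with distinct entries belongs to at most one $C_\pi$, because sorting its entries identifies $L$ and $T$. The entries of $\Sigma^{1/2}\boldsymbol g$ are almost surely distinct. Summing Eq. (A-2) over one group therefore gives at most $2\,\mathbb E[\,|\boldsymbol g|^2;\ \Sigma^{1/2}\boldsymbol g\in S\,]$. Summing over the groups proves Eq. (13). $\square$
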